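\documentclass[11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Quadratically regularized optimal transport:\\ sharp conditions for square integrable dual solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

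\begin{document}

\maketitle

\begin{abstract}
We study the dual of the quadratically regularized optimal transport problem with square integrable cost and marginals. Lorenz, Manns and Meyer proved that it has a solution in $L^2$ if the cost is bounded below and the marginal densities are bounded away from zero. We replace these assumptions by necessary and sufficient conditions.

A solution exists for every cost that is bounded below if and only if the reciprocals of the densities lie in weak $L^2$. We also find the exact condition when the positive and negative parts of the cost range over two prescribed Lebesgue spaces. In particular, for densities bounded away from zero it is enough that the negative part of the cost is in $L^3$, and no smaller exponent works for any marginals. When the conditions fail, a generic cost has no dual solution. Finally, we give explicit criteria that decide solvability of a single problem whenever the cost is bounded or the densities are bounded away from zero. All results hold for any number of marginals on arbitrary nonatomic probability spaces.
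\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about the existence of Lagrange multipliers in quadratically regularized optimal transport. We first describe the problem in its original setting. Two probability densities $\mu_1,\mu_2$ are given on compact domains $\Omega_1\subset\RR^{d_1}$, $\Omega_2\subset\RR^{d_2}$, together with a cost $c$ on $\Omega_1\times\Omega_2$ and a parameter $\gamma>0$. Among all densities $\pi\ge 0$ with marginals $\mu_1$ and $\mu_2$ one minimizes $\int c\,\pi+\frac\gamma2\int\pi^2$. If $c$, $\mu_1$ and $\mu_2$ are square integrable, this is a projection problem in a Hilbert space, and it has a unique solution $\pi^*$. The dual problem is posed in $L^2(\Omega_1)\times L^2(\Omega_2)$. It is solvable exactly when
\begin{equation}\label{eq:repr}
\pi^*(x_1,x_2)=\tfrac1\gamma\big(\alpha_1(x_1)+\alpha_2(x_2)-c(x_1,x_2)\big)_+
\end{equation}
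for some $\alpha_i\in L^2(\Omega_i)$. Formula~\eqref{eq:repr} explains why optimal plans are sparse, and it is the basis of numerical methods~\cite{BSR,LMM} and of applications to bilevel optimization~\cite{HM}. It does not follow from Slater's condition, since the positive cone of $L^2$ has empty interior.

Lorenz, Manns and Meyer~\cite[Theorems 2.10 and 2.11]{LMM} proved that the dual problem is solvable under the two additional assumptions
\begin{equation}\label{eq:LMM}
c\ge\underline c>-\infty\qquad\text{and}\qquad \mu_1,\mu_2\ge\delta>0 .
\end{equation}
Lorenz and Mahler~\cite[Theorem 3.13]{LM} treated $L^p$ penalties with $p\ge2$ and general product reference measures, for continuous costs and again under~\eqref{eq:LMM}. Nutz~\cite[Theorem 2.2]{Nutz} removed compactness and relaxed the bound on the cost to $c(x_1,x_2)\ge c_1(x_1)+c_2(x_2)$ with integrable $c_i$. His theorem gives integrable $\alpha_i$ when $\mu_i\ge\delta$, and he obtains measurable $\alpha_i$ when the densities are merely positive~\cite[Remark 2.1(b)]{Nutz}. Most other work takes the product of the marginals as reference measure, so that the densities are constant. See~\cite{DMG,BEZ} for bounded costs, the latter with several marginals, and~\cite{GSN} for recent developments. We know of no earlier general result that yields solutions in $L^2$ for densities that approach zero, and of no characterization of the data for which such solutions exist.

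We determine what is needed in place of~\eqref{eq:LMM}. If the bound on the cost is kept, then the dual problem is solvable for all such costs if and only if
\[
|\{\mu_i\le s\}|=O(s^2)\quad\text{as }s\to0,\qquad i=1,2 .
\]
So a density may vanish like the square root of the distance to a smooth boundary, as the semicircle law does, but not like a higher power. If the bound on the densities is kept, then $c_-\in L^3$ suffices, and the exponent $3$ cannot be lowered. Both statements are special cases of Theorem~\ref{thm:main}, which gives the exact condition for each class of costs $\{c_+\in L^p,\ c_-\in L^r\}$ with $2\le p,r\le\infty$ and marginals in $L^p$. We also decide solvability for an individual problem in two situations: for an arbitrary cost in $L^2$ when $\mu_i\ge\delta$ (Theorem~\ref{thm:cost}), and for arbitrary marginals in $L^2$ when the cost is bounded (Theorem~\ref{thm:bounded}). In the second situation we identify the dual solutions up to a bounded error wherever the densities are positive.

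Section~\ref{sec:problem} formulates the problem for $N$ marginals and reduces the question to the integrability of the negative parts of the $\alpha_i$. Section~\ref{sec:classes} treats classes of costs, and Section~\ref{sec:single} treats a single cost. Section~\ref{sec:examples} contains examples, including one with quadratic cost that has no dual solution and one in which solvability depends on $\gamma$.

\paragraph{Notation.}
We write $t_\pm=\max(\pm t,0)$ and $\norm{\cdot}_p$ for the $L^p$ norm. Let $N\ge2$ and let $(\Omega_i,\lambda_i)$, $i=1,\dots,N$, be probability spaces. Their product is $(\Omega,\lambda)$, and the product without the $i$th factor is $(\Omega^i,\lambda^i)$. For a function $f$ on $\Omega$ and a tuple $\alpha=(\alpha_1,\dots,\alpha_N)$ of functions on the factors we set
\[
P_if=\int_{\Omega^i}f\dd\lambda^i,\qquad S\alpha=\sum_{j}\alpha_j(x_j),\qquad S_i\alpha=\sum_{j\ne i}\alpha_j(x_j).
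\]
Thus $P_if$ is a function on $\Omega_i$ and $S_i\alpha$ is a function on $\Omega^i$. The space $\calH=\prod_iL^2(\Omega_i)$ carries the norm $\norm\alpha_\calH=\sum_i\norm{\alpha_i}_2$, and $L^p_+$ is the cone of nonnegative functions in $L^p$. Relations between functions hold almost everywhere. The constant $C$ may change from line to line.

\section{Quadratic regularization with general marginals and costs}
\label{sec:problem}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $\gamma>0$ and $c\in L^2(\Omega)$. The marginals satisfy $\mu_i\in L^2_+(\Omega_i)$ and $\int\mu_i\dd\lambda_i=1$.
\end{assumption}

We write $\mu=(\mu_1,\dots,\mu_N)$ and $\bar\mu=\mu_1\otimes\dots\otimes\mu_N\in L^2(\Omega)$.

\subsection{Primal problem, dual problem and optimality system}

The primal problem is
\begin{equation}\tag{P}\label{P}
\min_{\pi\in L^2_+(\Omega)}\ E_\gamma(\pi)\coloneqq\scp c\pi+\tfrac\gamma2\norm\pi_2^2\quad\text{subject to}\quad P_i\pi=\mu_i,\quad i=1,\dots,N.
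\end{equation}
Its dual, in the form used in~\cite{LMM}, is
\begin{equation}\tag{D}\label{D}
\min_{\alpha\in\calH}\ \Phi(\alpha)\coloneqq\tfrac12\norm{(S\alpha-c)_+}_2^2-\gamma\sum_i\int\alpha_i\mu_i\dd\lambda_i ,
\end{equation}
and the associated optimality system is
\begin{equation}\tag{OS}\label{OS}
P_i\big((S\alpha-c)_+\big)=\gamma\mu_i,\qquad i=1,\dots,N.
\end{equation}

\begin{remark}\label{rem:scaling}
Finite reference measures, such as Lebesgue measure on compact domains, are included. Replace $\lambda_i$, $\mu_i$, $\gamma$ by $\lambda_i/\lambda_i(\Omega_i)$, $\lambda_i(\Omega_i)\mu_i$, $\gamma/\lambda(\Omega)$; this multiplies $\Phi$ by a positive constant. So does replacing $(\alpha,c,\gamma)$ by $(\alpha/\gamma,c/\gamma,1)$. We therefore \emph{take $\gamma=1$ in all proofs}.
\end{remark}

The three problems are related in the usual way, cf.~\cite[Section 2]{LMM}.

\begin{lemma}\label{lem:kkt}
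Problem~\eqref{P} has a unique solution $\pi^*$. A tuple $\alpha\in\calH$ solves~\eqref{D} if and only if it satisfies~\eqref{OS}. In that case $\pi^*=\gamma^{-1}(S\alpha-c)_+$ and $\Phi(\alpha)=-\gamma E_\gamma(\pi^*)$.
\end{lemma}

\begin{proof}
The feasible set of~\eqref{P} is closed, convex and contains $\bar\mu$, and the objective is continuous and strongly convex. This gives the first claim. The functional $\Phi$ is convex and differentiable, and~\eqref{OS} says that its gradient vanishes. If~\eqref{OS} holds and $w=S\alpha-c$, then $\pi=w_+$ is feasible. For every feasible $\pi'$ we have $\scp{S\alpha}{\pi'-\pi}=0$, and hence
\[
\scp{\pi+c}{\pi'-\pi}=\scp{S\alpha+w_-}{\pi'-\pi}=\scp{w_-}{\pi'}\ge0 .
\]
So $\pi=\pi^*$. Finally, $\Phi(\alpha)=\frac12\norm\pi_2^2-\scp{w+c}{\pi}=-E_1(\pi)$.
\end{proof}

A \emph{measurable solution} is a tuple of real-valued measurable functions that satisfies~\eqref{OS}. As in~\cite{LMM}, we first solve a relaxed problem and then improve the integrability of its solution. The steps are these.
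\begin{enumerate}
\item We construct a measurable solution and bound its positive parts (Proposition~\ref{prop:meas}).
\item We express the negative parts through the root of a scalar equation (Lemma~\ref{lem:Lambda}).
\item We estimate this root in $L^2$, and we construct costs which show that the conditions used in the estimate are necessary (Section~\ref{sec:classes}).
\end{enumerate}

\subsection{Measurable solutions}

Let $\calL\supset\calH$ be the set of tuples of real-valued measurable functions with $\int|\alpha_i|\mu_i\dd\lambda_i<\infty$. The formula in~\eqref{D} defines a convex functional $\Phi:\calL\to(-\infty,\infty]$. We call $\alpha\in\calL$ \emph{normalized} if $\int\alpha_i\mu_i\dd\lambda_i=0$ for $i\ge2$. This can be arranged by adding constants with sum zero to the $\alpha_i$, which changes neither $S\alpha$ nor $\Phi(\alpha)$. The next lemma is a weighted form of~\cite[Lemma 2.5]{LMM}.

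\begin{lemma}\label{lem:coercive}
There is a constant $C_0>0$ such that $\sum_i\int|\alpha_i|\mu_i\dd\lambda_i\le C_0$ for every normalized $\alpha\in\calL$ with $\Phi(\alpha)\le\frac12\norm c_2^2$.
\end{lemma}

\begin{proof}
With $w=S\alpha-c$ we have $\sum_i\int\alpha_i\mu_i\dd\lambda_i=\int(w+c)\bar\mu\dd\lambda$, and thus
\begin{equation}\label{eq:square}
\Phi(\alpha)=\int\Big(\tfrac12(w_+-\bar\mu)^2+w_-\bar\mu\Big)\dd\lambda-\tfrac12\norm{\bar\mu}_2^2-\scp c{\bar\mu}.
\end{equation}
This bounds $\norm{w_+}_2$ and $\int w_-\bar\mu\dd\lambda$, so $\int|S\alpha|\bar\mu\dd\lambda\le C$. Under the product probability $\bar\mu\lambda$, the conditional expectation of $S\alpha$ given $x_i$ is $\alpha_1$ for $i=1$, and it is $\alpha_i+\int(S\alpha)\bar\mu\dd\lambda$ for $i\ge2$. Conditional expectation is a contraction in $L^1$, and the claim follows.
\end{proof}

The following proposition is only a preparation. For $N=2$ and costs with a lower bound $c_1(x_1)+c_2(x_2)$, existence of measurable solutions is due to Nutz~\cite{Nutz}. Our proof follows~\cite[Lemma 2.3]{BEZ} in using the theorem of Koml\'os~\cite{Komlos}: a bounded sequence in $L^1$ of a finite measure has a subsequence whose arithmetic means converge almost everywhere to an integrable function.

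\begin{proposition}\label{prop:meas}
If $\mu_i>0$ for all $i$, then a measurable solution exists. Every measurable solution satisfies, for some $R<\infty$,
\begin{equation}\label{eq:pos}
\alpha_i\le R+2\big(\gamma\mu_i+P_i(c_+)\big),\qquad i=1,\dots,N.
\end{equation}
\end{proposition}

\begin{proof}
Take a normalized minimizing sequence for $\Phi$ in $\calL$ with values at most $\Phi(0)\le\frac12\norm c_2^2$. By Lemma~\ref{lem:coercive}, the theorem of Koml\'os applies on the disjoint union of the spaces $(\Omega_i,\mu_i\lambda_i)$. The resulting means form a minimizing sequence by convexity. As $\mu_i>0$, their components converge $\lambda_i$-almost everywhere to those of some $\alpha\in\calL$. Fatou's lemma in~\eqref{eq:square} shows that $\alpha$ is a minimizer. In particular $w_+\in L^2$ for $w=S\alpha-c$.

Now replace $\alpha_i$ by $\alpha_i+t\varphi$ with $\varphi$ bounded. For $0<|t|\le1$ the difference quotients of $(w+t\varphi)_+^2$ are dominated by $2|\varphi|w_++\varphi^2$. Differentiating at $t=0$ gives $\int(P_i(w_+)-\mu_i)\varphi\dd\lambda_i=0$, which is~\eqref{OS}.

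For any measurable solution, choose $R$ such that each set $B_i=\{S_i\alpha\ge-R\}$ has $\lambda^i(B_i)\ge\frac12$. Restricting the integral in~\eqref{OS} to $B_i$ gives $\mu_i\ge\lambda^i(B_i)(\alpha_i-R)-P_i(c_+)$, and~\eqref{eq:pos} follows.
\end{proof}

Hence the positive parts $(\alpha_i)_+$ are always in $L^2$, and only the negative parts are in question.

\subsection{A scalar equation}

For fixed $x_i$, the $i$th equation of~\eqref{OS} is a scalar equation for $\alpha_i(x_i)$. This observation underlies the alternating methods of~\cite{BSR,LMM} and the a priori bounds of~\cite{DMG,Nutz}. We need to know how the root depends on the right-hand side.

Let $f$ be a real-valued measurable function on a probability space $(Y,\nu)$ with $f_+\in L^1$. For $t\in\RR$ and $m\ge0$ put
\[
H_f(t)=\int(f-t)_+\dd\nu,\qquad\Lambda(f,m)=\inf\{t\in\RR: H_f(t)\le m\}\in(-\infty,\infty].
\]
The function $H_f$ is continuous, nonincreasing, and strictly decreasing where it is positive. Its limits at $-\infty$ and $+\infty$ are $\infty$ and $0$. Therefore
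\begin{equation}\label{eq:galois}
\Lambda(f,m)\le t\iff H_f(t)\le m .
\end{equation}
For $m>0$ the number $\Lambda(f,m)$ is the unique root of $H_f(t)=m$, while $\Lambda(f,0)=\esssup f$. Moreover, $\Lambda$ is nondecreasing in $f$ and nonincreasing in $m$, and $\Lambda(f+a,m)=\Lambda(f,m)+a$ for $a\in\RR$. When $f$ and $m$ depend jointly measurably on a parameter, $\Lambda(f,m)$ is measurable in that parameter by~\eqref{eq:galois} and Tonelli's theorem. In this notation every measurable solution satisfies
\begin{equation}\label{eq:fixed}
-\alpha_i(x_i)=\Lambda\big(S_i\alpha-c(x_i,\cdot),\,\gamma\mu_i(x_i)\big)\quad\text{on }\{\mu_i>0\},
\end{equation}
where $c(x_i,\cdot)$ is the section of $c$, regarded as a function on $\Omega^i$.

\begin{lemma}\label{lem:Lambda}
Let $f_+,g_+\in L^1(\nu)$ and $m,m'>0$.
\begin{enumerate}
\item[(i)] $\Lambda(f+g,m+m')\le\Lambda(f,m)+\Lambda(g,m')$.
\item[(ii)] For $1<p<\infty$,
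\[
\int_0^\infty\Lambda(f,s)_+^{p-1}\dd s=\tfrac1p\norm{f_+}_p^p,\qquad\text{and hence}\qquad m\,\Lambda(f,m)_+^{p-1}\le\norm{f_+}_p^p .
\]
\item[(iii)] If $f_+,g_+\in L^2(\nu)$, then
\[
\Lambda(f+g,m)_+\le\Lambda(f,m)_++\tfrac1m\norm{g_+}_2\norm{(f+g)_+}_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $H_{f+g}(s+t)\le H_f(s)+H_g(t)$.

For (ii), the set $\{s>0:\Lambda(f,s)>t\}$ has length $H_f(t)$ by~\eqref{eq:galois}. So the integral equals
\[
\int_0^\infty(p-1)t^{p-2}H_f(t)\dd t=\int_Y\int_0^{f_+}(p-1)t^{p-2}(f_+-t)\dd t\dd\nu=\tfrac1p\norm{f_+}_p^p .
\]
The pointwise bound follows from monotonicity in $s$.

For (iii) let $s=\Lambda(f,m)$ and $t=\Lambda(f+g,m)$. We may assume $t>0$. The set $B=\{f+g>t\}$ has positive measure, $f$ and $g$ are integrable on it, and
\[
\int_B(f-s)\dd\nu\le m=\int_B(f+g-t)\dd\nu\le\nu(B)^{1/2}\norm{(f+g)_+}_2 .
\]
Comparing the two integrals gives $t-s\le\nu(B)^{-1}\int_Bg\dd\nu\le\nu(B)^{-1/2}\norm{g_+}_2$. The last inequality of the display gives $\nu(B)^{-1/2}\le\norm{(f+g)_+}_2/m$.
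\end{proof}

\section{Existence of dual solutions for classes of costs}
\label{sec:classes}

For $p,r\in[2,\infty]$ let
\[
\calC_{p,r}=\{c: c_+\in L^p(\Omega),\ c_-\in L^r(\Omega)\}.
\]
The costs considered in~\cite{LMM} form the class $\calC_{2,\infty}$. Each of the two exponents leads to its own condition on the marginals. Put $D_i(s)=\lambda_i(\{\mu_i\le s\})$, and for $p<\infty$ put
\[
\theta=\frac2{p-1},\qquad q=\begin{cases}\infty,&2\le p\le3,\\ (p-1)/(p-3),&p>3.\end{cases}
\]
For finite $p$ and $r$ the conditions are
\begin{align}
&\big(2^{k\theta}D_i(2^{-k})\big)_{k\ge0}\in\ell^q\quad\text{for all }i,\tag{A$_p$}\label{A}\\
&r\ge3\quad\text{and}\quad1/\mu_i\in L^{2/(r-3)}(\Omega_i)\quad\text{for all }i,\tag{B$_r$}\label{B}
\end{align}
where $1/0=2/0=\infty$. Conditions (A$_\infty$) and (B$_\infty$) are always satisfied by convention. For $p\le3$, condition~\eqref{A} says that $D_i(s)=O(s^\theta)$, that is, $1/\mu_i$ lies in weak $L^\theta$. Neither condition is affected by the rescalings of Remark~\ref{rem:scaling}.

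\subsection{Integrability of the negative parts}

\begin{proposition}\label{prop:suff}
Let $p,r\in[2,\infty]$, let $0<\mu_i\in L^p(\Omega_i)$ for all $i$, and assume~\eqref{A} and~\eqref{B}. If $c\in\calC_{p,r}$, then every measurable solution belongs to $\calH$.
\end{proposition}

\begin{proof}
By~\eqref{eq:pos} all positive parts $(\alpha_j)_+$ are in $L^p$. Fix $i$ and put $g=S_i\alpha$, so that $g_+\in L^p(\Omega^i)$. From~\eqref{eq:fixed} and Lemma~\ref{lem:Lambda}(i) we get
\begin{equation}\label{eq:uv}
(\alpha_i)_-\le u+v,\qquad u(x_i)=\Lambda\big(g,\tfrac12\mu_i(x_i)\big)_+,\quad v(x_i)=\Lambda\big(c_-(x_i,\cdot),\tfrac12\mu_i(x_i)\big)_+ .
\end{equation}

We first show $u\in L^2$. If $p=\infty$, then $u\le\norm{g_+}_\infty$. Otherwise put $t_k=\Lambda(g,2^{-k-2})_+$ for $k\ge0$. Since $\Lambda(g,s)_+\ge t_k$ for $2^{-k-3}<s<2^{-k-2}$, Lemma~\ref{lem:Lambda}(ii) gives $\sum_k2^{-k}t_k^{p-1}<\infty$. In other words, the sequence $z_k=2^{-k\theta}t_k^2$ lies in $\ell^{(p-1)/2}$. We have $u\le t_k$ on $\{2^{-k-1}<\mu_i\le2^{-k}\}$ and $u\le t_0$ on $\{\mu_i>1\}$. Therefore
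\[
\norm u_2^2\le t_0^2+\sum_{k\ge0}z_k\,2^{k\theta}D_i(2^{-k}).
\]
This is finite by~\eqref{A}: for $p\le3$ we have $(z_k)\in\ell^1$, and for $p>3$ the exponents $(p-1)/2$ and $q$ are conjugate.

Next we show $v\in L^2$. If $r=\infty$, then $v\le\norm{c_-}_\infty$. Otherwise Lemma~\ref{lem:Lambda}(ii) gives $\mu_iv^{r-1}\le2P_i(c_-^r)\in L^1$. For $r=3$ the claim follows because $1/\mu_i$ is bounded. For $r>3$, H\"older's inequality and~\eqref{B} give
\[
\int v^2\dd\lambda_i\le\Big(\int\mu_iv^{r-1}\dd\lambda_i\Big)^{\frac2{r-1}}\Big(\int\mu_i^{-\frac2{r-3}}\dd\lambda_i\Big)^{\frac{r-3}{r-1}}<\infty .\qedhere
\]
\end{proof}

\subsection{Necessity of the conditions}
\label{sec:nec}

In this subsection all $\lambda_i$ are nonatomic, so that a measurable set contains subsets of every smaller measure. The marginals and $\gamma$ are fixed, and we call a cost \emph{solvable} if~\eqref{D} has a solution. The first step is the category argument familiar from the uniform boundedness principle. It turns solvability into a uniform bound, which we then test with explicit perturbations of the cost.

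\begin{lemma}\label{lem:baire}
Let $2\le p<\infty$ and let $X$ be one of the complete metric spaces $L^p(\Omega)$, $L^p_+(\Omega)$, $-L^p_+(\Omega)$. Suppose that the solvable costs are not meager in $X$. Then there are a bounded $c_0\in X$, $\varepsilon>0$ and $n\in\NN$ with the following property. For every $h\in X$ with $\norm h_p\le\varepsilon$, problem~\eqref{D} with cost $c_0+h$ has a solution with $\norm\alpha_\calH\le n$.
\end{lemma}

\begin{proof}
Let $X_n$ be the set of $c\in X$ for which~\eqref{D} has a solution of norm at most $n$. We claim that $X_n$ is closed. Let $c^k\to c$, with solutions $\alpha^k$ of norm at most $n$. Along a subsequence $\alpha^k\rightharpoonup\alpha$, and $\norm\alpha_\calH\le n$. Write $\Phi_c$ for the objective with cost $c$. The map $(\alpha,c)\mapsto\Phi_c(\alpha)$ is convex and continuous on $\calH\times L^2$, hence weakly lower semicontinuous. So for all $\beta\in\calH$,
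\[
\Phi_c(\alpha)\le\liminf_k\Phi_{c^k}(\alpha^k)\le\lim_k\Phi_{c^k}(\beta)=\Phi_c(\beta),
\]
and $c\in X_n$. By assumption some $X_n$ has nonempty interior in $X$. Bounded functions are dense in $X$ and $X+X\subset X$, so the lemma follows.
\end{proof}

To obtain~\eqref{A}, we make a small set $B\subset\Omega_2$ expensive to reach, except from a set $A\subset\Omega_1$ on which $\mu_1$ is small. The set $A$ has too little mass to supply $B$, so $\alpha_2$ must be large on much of $B$. This forces $\alpha_1$ to be very negative on $A$. The proof carries this out on many scales at once.

\begin{proposition}\label{prop:necA}
Let $2\le p<\infty$. If~\eqref{A} fails, then the solvable costs are meager in $L^p_+(\Omega)$.
\end{proposition}

\begin{proof}
Suppose they are not meager, and take $c_0\ge0$, $\varepsilon$, $n$ from Lemma~\ref{lem:baire}. By symmetry it suffices to verify~\eqref{A} for $i=1$. The set $G=\{\mu_2\ge1\}$ has positive measure. Let $M=\norm{c_0}_\infty$ and fix
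\[
R>\max\big\{8/\lambda_2(G),\ 4(2n^2+n+M),\ 16n^2\big\}.
\]
For $L\in\NN$ put $A_k=\{2^{-k-1}<\mu_1\le2^{-k}\}$ for $0\le k<L$, and $A_L=\{\mu_1\le2^{-L}\}$. Let $a_k=\lambda_1(A_k)$. We claim that for all $t_0,\dots,t_L\ge0$,
\begin{equation}\label{eq:claimA}
4\sum_k2^{-k}t_k^{p-1}\le\varepsilon^p\quad\Longrightarrow\quad\sum_ka_kt_k^2\le16n^2+R^2 .
\end{equation}

Let $J=\{k:t_k\ge R\}$. For $k\in J$ choose $A_k'\subset A_k$ and pairwise disjoint $B_k\subset G$ with
\[
\lambda_1(A_k')=\min(a_k,1/t_k),\qquad\lambda_2(B_k)=b_k\coloneqq4\cdot2^{-k}/t_k .
\]
This is possible because $\sum_{k\in J}b_k\le8/R$. Define
\[
h(x)=\sum_{k\in J}t_k\,\one_{\Omega_1\setminus A_k'}(x_1)\,\one_{B_k}(x_2).
\]
Then $h\ge0$ and $\norm h_p^p\le\sum_{k\in J}t_k^pb_k\le\varepsilon^p$. Let $\alpha$ be a solution for the cost $c_0+h$ with $\norm\alpha_\calH\le n$, and let $\pi=(S\alpha-c_0-h)_+$.

Fix $k\in J$ and let $\pi_k=\one_{A_k'}(x_1)\,\pi$. The integral of $\pi_k$ is $\int_{A_k'}\mu_1\dd\lambda_1\le2^{-k}/t_k=b_k/4$. By Markov's inequality, the set $B_k'=B_k\cap\{P_2\pi_k\le\frac12\}$ has measure at least $b_k/2$. For $x_2\in B_k'$ we use $\mu_2(x_2)\ge1$ and $c_0\ge0$ to get
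\[
\tfrac12\le P_2(\pi-\pi_k)(x_2)\le\int\big(S_2\alpha+\alpha_2(x_2)-t_k\big)_+\dd\lambda^2 .
\]
Hence $t_k-\alpha_2(x_2)\le\Lambda(S_2\alpha,\frac12)\le2n^2$ by Lemma~\ref{lem:Lambda}(ii) with exponent $2$.

Now let $x_1\in A_k'$. Then $h=0$ whenever $x_2\in B_k$. Restricting the first equation of~\eqref{OS} to $\{x_2\in B_k'\}$ gives
\[
2^{-k}\ge\mu_1(x_1)\ge\lambda_2(B_k')\big(\alpha_1(x_1)+t_k-2n^2-n-M\big),
\]
where the term $-n$ accounts for the integrals of $\alpha_3,\dots,\alpha_N$. Since $2^{-k}/\lambda_2(B_k')\le t_k/2$ and $t_k\ge R$, we conclude that $\alpha_1\le-t_k/4$ on $A_k'$. The sets $A_k'$ are disjoint, so
\[
\sum_{k\in J}\min(a_kt_k^2,\,t_k)\le16\norm{\alpha_1}_2^2\le16n^2 .
\]
As $t_k>16n^2$ for $k\in J$, each minimum equals $a_kt_k^2$. The indices outside $J$ contribute at most $R^2$ to $\sum_ka_kt_k^2$. This proves~\eqref{eq:claimA}.

In the variables $z_k=2^{-k\theta}t_k^2$, the implication~\eqref{eq:claimA} says that $\sum_k2^{k\theta}a_kz_k\le C$ whenever $z_k\ge0$ and $\sum_kz_k^{(p-1)/2}\le\varepsilon^p/4$. So $(2^{k\theta}a_k)_{k\le L}$ is bounded in $\ell^q$ uniformly in $L$. For $p\le3$ this follows by taking a single $z_k\ne0$, and for $p>3$ it follows by duality. Finally, with $a_k=0$ for $k>L$,
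\[
2^{k\theta}D_1(2^{-k})=\sum_{j\ge0}2^{-j\theta}\,\big(2^{(k+j)\theta}a_{k+j}\big),\qquad0\le k\le L .
\]
The triangle inequality in $\ell^q$ and the limit $L\to\infty$ give~\eqref{A}.
\end{proof}

To obtain~\eqref{B}, we make the cost very negative on a thin set. The set is spread evenly over $\Omega_2$, so that only $\alpha_1$ can compensate.

\begin{proposition}\label{prop:necB}
Let $2\le r<\infty$. If~\eqref{B} fails, then the solvable costs are meager both in $-L^r_+(\Omega)$ and in $L^r(\Omega)$.
\end{proposition}

\begin{proof}
Suppose they are not meager in one of these spaces. Take $c_0$, $\varepsilon$, $n$ from Lemma~\ref{lem:baire}, and let $M=\norm{c_0}_\infty$ and $\eta=\frac12(\varepsilon/2)^r$. Again it suffices to consider $i=1$. The set $F=\{\mu_1\le1\}$ has positive measure. We claim that for every measurable $t:F\to[0,\infty)$,
\begin{equation}\label{eq:claimB}
\int_F\mu_1t^{r-1}\dd\lambda_1\le\eta\quad\Longrightarrow\quad\norm t_{L^2(F)}\le C_1\coloneqq2n+M+1 .
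\end{equation}

By monotone convergence we may assume that $t$ is simple. Approximating $\mu_1$ uniformly from above, we find a simple function $s>0$ on $F$ with $\mu_1\le s\le1$ and $\int_Fs\,t^{r-1}\dd\lambda_1\le2\eta$. Partition $F$, up to a null set, into finitely many sets $A$ of positive measure on which $s$ and $t$ take constant values $s_A$ and $t_A$. Let $k_A=\lfloor t_A/s_A\rfloor$. If $k_A\ge1$, split $A$ into $k_A$ sets $U_l$ of equal measure, split $\Omega_2$ into $k_A$ sets $V_l$ of equal measure, and put
\[
Q_A=\bigcup_{l=1}^{k_A}\{x\in\Omega:x_1\in U_l,\ x_2\in V_l\}.
\]
Then $\lambda(Q_A)=\lambda_1(A)/k_A$. The function $h=-\sum_{A:\,k_A\ge1}2k_As_A\one_{Q_A}$ is nonpositive and satisfies
\[
\norm h_r^r=2^r\sum_A\lambda_1(A)\,s_A(k_As_A)^{r-1}\le2^r\cdot2\eta=\varepsilon^r .
\]
Let $\alpha$ be a solution for the cost $c_0+h$ with $\norm\alpha_\calH\le n$, and let $\pi=(S\alpha-c_0-h)_+$.

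We average the inequality $\pi\ge S\alpha-c_0-h$ over $Q_A$. The mean of $\pi$ is at most $\lambda(Q_A)^{-1}\int_A\mu_1\dd\lambda_1\le k_As_A$. By the construction of $Q_A$, the mean of $\alpha_1$ equals its mean $m_A$ over $A$, and for $j\ge2$ the mean of $\alpha_j$ equals $\int\alpha_j\dd\lambda_j$. Hence
\[
k_As_A\ge m_A-n-M+2k_As_A ,
\]
and therefore $t_A\le k_As_A+1\le|m_A|+n+M+1$. This bound is trivial if $k_A=0$. Since $\sum_A\lambda_1(A)m_A^2\le\norm{\alpha_1}_2^2\le n^2$, we obtain~\eqref{eq:claimB}.

It remains to choose $t$. Let $0<\sigma\le1$ and let $A\subset\{\mu_1\le\sigma\}$ have positive measure. With $t=(\eta/(\sigma\lambda_1(A)))^{1/(r-1)}\one_A$, the implication~\eqref{eq:claimB} gives
\[
(\eta/\sigma)^{\frac2{r-1}}\,\lambda_1(A)^{\frac{r-3}{r-1}}\le C_1^2 .
\]
For $r<3$ this is false when $\sigma=1$ and $\lambda_1(A)$ is small, so $r\ge3$. For $r=3$ it gives $\sigma\ge\eta/C_1^2$, so $1/\mu_1$ is bounded. For $r>3$ put
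\[
I_\sigma=\int_F\max(\mu_1,\sigma)^{-\frac2{r-3}}\dd\lambda_1,\qquad t=(\eta/I_\sigma)^{\frac1{r-1}}\max(\mu_1,\sigma)^{-\frac1{r-3}} .
\]
Then~\eqref{eq:claimB} applies and gives $\eta^{2/(r-1)}I_\sigma^{(r-3)/(r-1)}\le C_1^2$. Letting $\sigma\to0$ shows that $1/\mu_1\in L^{2/(r-3)}$.
\end{proof}

\subsection{The characterization}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the $\lambda_i$ be nonatomic, let $\gamma>0$ and $p,r\in[2,\infty]$, and let $\mu_i\in L^p(\Omega_i)$ be probability densities. The following are equivalent.
\begin{enumerate}
\item[(i)] The dual problem~\eqref{D} has a solution in $\calH$ for every $c\in\calC_{p,r}$.
\item[(ii)] Conditions~\eqref{A} and~\eqref{B} hold.
\end{enumerate}
In this case, for $c\in\calC_{p,r}$, a function $\pi$ solves~\eqref{P} if and only if $\pi=\gamma^{-1}(S\alpha-c)_+$ for some $\alpha\in\calH$ that satisfies~\eqref{OS}. The implication from (ii) to (i) also holds when the $\lambda_i$ have atoms.
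\end{theorem}

\begin{proof}
The class $\calC_{p,r}$ contains $L^p_+$ and $-L^r_+$. By Baire's theorem neither space is meager in itself. So (i) implies (ii) by Propositions~\ref{prop:necA} and~\ref{prop:necB}.

Assume (ii). If $p$ or $r$ is finite, then the corresponding condition implies $\mu_i>0$ for all $i$. Propositions~\ref{prop:meas} and~\ref{prop:suff} give a solution of~\eqref{OS} in $\calH$, which solves~\eqref{D} by Lemma~\ref{lem:kkt}. If $p=r=\infty$, the cost and the marginals are bounded. This case is contained in Theorem~\ref{thm:bounded} below, whose proof does not use the present section. The statement about~\eqref{P} follows from Lemma~\ref{lem:kkt}.
\end{proof}

For $p=2$ the theorem asks nothing of the marginals beyond Assumption~\ref{ass}. On a probability space, $L^2$ is contained in weak $L^2$, which is contained in $L^s$ for $s<2$. So for each $r$ one of the two conditions implies the other, and we obtain the following list.

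\begin{corollary}\label{cor:main}
Let the $\lambda_i$ be nonatomic. Problem~\eqref{D} has a solution for every $c\in L^2(\Omega)$ with $c_-\in L^r(\Omega)$ exactly in the following cases.
\begin{center}
\begin{tabular}{ll}
\hline
Exponent & Condition on every $\mu_i$\\
\hline
$4<r\le\infty$ & $\lambda_i(\{\mu_i\le s\})=O(s^2)$ as $s\to0$\\
$3<r\le4$ & $1/\mu_i\in L^{2/(r-3)}(\Omega_i)$\\
$r=3$ & $\mu_i\ge\delta$ for some $\delta>0$\\
\hline
\end{tabular}
\end{center}
For $2\le r<3$ and any marginals, the solvable costs are meager in $L^r(\Omega)$.
\end{corollary}

\begin{remark}
If $c$ is bounded below and $\mu_i\ge\delta$, both terms in~\eqref{eq:uv} are bounded. This recovers the additional assertion of~\cite[Theorem 2.10]{LMM} that the negative parts $(\alpha_i)_-$ are bounded. Under the weaker conditions of Corollary~\ref{cor:main} they can be unbounded, see Section~\ref{sec:ex2}.
\end{remark}

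\section{Existence of dual solutions for a given cost}
\label{sec:single}

Theorem~\ref{thm:main} does not say which individual costs are solvable when its conditions fail. We now settle this in two situations. The measures $\lambda_i$ may have atoms.

\subsection{Marginals bounded away from zero}

If $\mu_i>0$, there is a unique function $\tau_i$ on $\Omega_i$ with
\begin{equation}\label{eq:tau}
\int_{\Omega^i}\big(\tau_i(x_i)-c(x_i,\cdot)\big)_+\dd\lambda^i=\gamma\mu_i(x_i),
\end{equation}
namely $\tau_i(x_i)=-\Lambda(-c(x_i,\cdot),\gamma\mu_i(x_i))$. Equation~\eqref{eq:tau} is the optimality system for~\eqref{P} with only the $i$th marginal prescribed. It turns out that these $N$ uncoupled equations decide the solvability of the coupled system.

\begin{theorem}\label{thm:cost}
Let $c\in L^2(\Omega)$ and $\mu_i\ge\delta>0$ for all $i$. Then~\eqref{D} has a solution if and only if $\tau_i\in L^2(\Omega_i)$ for all $i$. In that case every measurable solution of~\eqref{OS} belongs to $\calH$.
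\end{theorem}

\begin{proof}
Put $\kappa_i(x_i)=\norm{c(x_i,\cdot)}_2$, so that $\kappa_i\in L^2(\Omega_i)$. By Proposition~\ref{prop:meas} a measurable solution exists. Let $\alpha$ be any such solution; its positive parts are in $L^2$. Apply Lemma~\ref{lem:Lambda}(iii) with $f=-c(x_i,\cdot)$, $g=S_i\alpha$ and $m=\mu_i(x_i)$. By~\eqref{eq:fixed},
\[
(\alpha_i)_-\le(\tau_i)_-+\delta^{-1}\norm{(S_i\alpha)_+}_2\big(\norm{(S_i\alpha)_+}_2+\kappa_i\big).
\]
If all $\tau_i$ are in $L^2$, then $\alpha\in\calH$, and $\alpha$ solves~\eqref{D} by Lemma~\ref{lem:kkt}.

Conversely, let $\alpha\in\calH$ solve~\eqref{D}. Lemma~\ref{lem:Lambda}(iii) with $f=S_i\alpha-c(x_i,\cdot)$ and $g=-S_i\alpha$ gives
\[
(\tau_i)_-\le(\alpha_i)_-+\delta^{-1}\norm{S_i\alpha}_2\,\kappa_i .
\]
Also $\tau_i\le\mu_i+P_ic$ by~\eqref{eq:tau}. Hence $\tau_i\in L^2$.
\end{proof}

\subsection{Bounded costs}

Now let $c$ be bounded, as a continuous cost on compact domains is. The marginals are subject only to Assumption~\ref{ass} and may vanish on sets of positive measure. Define
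\begin{equation}\label{eq:rho}
\rho_i(x_i)=\Lambda\big(S_i\mu,\mu_i(x_i)\big)_+=\inf\Big\{t\ge0:\int_{\Omega^i}\Big(\sum_{j\ne i}\mu_j(x_j)-t\Big)_+\dd\lambda^i\le\mu_i(x_i)\Big\},
\end{equation}
with $\inf\emptyset=\infty$. This function compares the small values of $\mu_i$ with the large values of the other marginals. It depends on neither $c$ nor $\gamma$. We first show that it describes the negative part of any dual solution.

\begin{lemma}\label{lem:twosided}
Let $c$ be bounded and let $\alpha\in\calH$ solve~\eqref{D}. Then there is a constant $C$ such that for all $i$,
\[
|(\alpha_i)_+-\gamma\mu_i|\le C\quad\text{and}\quad\gamma\rho_i\le(\alpha_i)_-+C\quad\text{on }\Omega_i,\qquad(\alpha_i)_-\le\gamma\rho_i+C\quad\text{on }\{\mu_i>0\}.
\]
\end{lemma}

\begin{proof}
Let $M=\norm c_\infty$ and $K=M+\sum_j\norm{\alpha_j}_1$. Since $t\mapsto t_+$ is $1$-Lipschitz,~\eqref{OS} gives $|\mu_i-(\alpha_i)_+|\le K$. In particular $S_i\alpha-c\le S_i\mu+NK$, and~\eqref{eq:fixed} yields $(\alpha_i)_-\le\rho_i+NK$ on $\{\mu_i>0\}$.

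For the remaining bound let $\beta_j$ be the conditional expectation of $\alpha_j$ given $(\alpha_j)_+$. It equals $\alpha_j$ on $\{\alpha_j>0\}$ and is a finite constant on the complement. Hence $\beta_j\ge\mu_j-C$. By independence of the coordinates, $S_i\beta$ is the conditional expectation of $S_i\alpha$ given the functions $(\alpha_j)_+$, $j\ne i$. So~\eqref{OS} and Jensen's inequality give
\begin{align*}
\mu_i(x_i)&\ge\int\big(S_i\alpha+\alpha_i(x_i)-M\big)_+\dd\lambda^i\ge\int\big(S_i\beta+\alpha_i(x_i)-M\big)_+\dd\lambda^i\\
&\ge\int\big(S_i\mu-(\alpha_i)_-(x_i)-C\big)_+\dd\lambda^i
\end{align*}
with some $C\ge0$. By~\eqref{eq:rho} this means $\rho_i\le(\alpha_i)_-+C$.
\end{proof}

The constants in this lemma involve $\norm{\alpha_j}_1$, which need not be finite for a measurable solution. For the converse we therefore regularize the dual problem. In place of the Tikhonov term of~\cite[Section 2.3]{LMM} we use a term that depends only on $S\alpha$:
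\begin{equation}\tag{D$_\varepsilon$}\label{De}
\min_{\alpha\in\calH}\ \Phi_\varepsilon(\alpha)\coloneqq\Phi(\alpha)+\tfrac\varepsilon2\norm{(S\alpha-c)_-}_2^2,\qquad0<\varepsilon\le\tfrac12 .
\end{equation}
The linear part of $\Phi$ is $-\gamma\scp{S\alpha}{\bar\mu}$, so $\Phi_\varepsilon$ is a continuous, convex and coercive function of $S\alpha\in L^2(\Omega)$. The range $S\calH$ is closed, because it is the orthogonal sum of the constants and of the mean-zero subspaces of the $L^2(\Omega_i)$. Hence~\eqref{De} has a normalized solution $\alpha^\varepsilon$.

\begin{proposition}\label{prop:apriori}
Let $c$ be bounded and $\rho_i\in L^2(\Omega_i)$ for all $i$. Then there is a constant $C$ such that $|\alpha_i^\varepsilon|\le\gamma(\mu_i+\rho_i)+C$ for all $i$ and all sufficiently small $\varepsilon$.
\end{proposition}

\begin{proof}
Write $\alpha=\alpha^\varepsilon$, $w=S\alpha-c$, $M=\norm c_\infty$ and $K=M+\sum_j\norm{\alpha_j}_1<\infty$. In this proof $C$ is independent of $\varepsilon$. The optimality conditions for~\eqref{De} are
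\begin{equation}\label{eq:OSe}
P_i(w_+-\varepsilon w_-)=\mu_i,\qquad i=1,\dots,N .
\end{equation}
Since $\Phi(\alpha)\le\Phi_\varepsilon(\alpha)\le\Phi_\varepsilon(0)\le\frac12\norm c_2^2$, Lemma~\ref{lem:coercive} gives
\begin{equation}\label{eq:weighted}
\sum_j\int|\alpha_j|\mu_j\dd\lambda_j\le C_0 .
\end{equation}

\emph{Step 1: a pointwise bound in terms of $K$.}
From $w_+-\varepsilon w_-\ge w$ and~\eqref{eq:OSe} we get $\alpha_j\le\mu_j+K$ for all $j$. Fix a point $x_i$ at which~\eqref{eq:OSe} holds. As $\mu_i(x_i)\ge0$, the set $\{w(x_i,\cdot)\ge0\}$ has positive measure. So for every $\sigma>0$,
\[
\int\big(w(x_i,\cdot)+\sigma\big)_+\dd\lambda^i>\int w(x_i,\cdot)_+\dd\lambda^i\ge\mu_i(x_i).
\]
Using~\eqref{eq:galois} and letting $\sigma\to0$, we obtain
\begin{equation}\label{eq:lowere}
-\alpha_i(x_i)\le\Lambda\big(S_i\alpha-c(x_i,\cdot),\mu_i(x_i)\big).
\end{equation}
Since $S_i\alpha-c\le S_i\mu+NK$, it follows that
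\begin{equation}\label{eq:ptwK}
|\alpha_i|\le\mu_i+\rho_i+NK .
\end{equation}
It remains to bound $K$.

\emph{Step 2: a better bound for the positive parts.}
Let $\bar\mu^i=\bigotimes_{j\ne i}\mu_j$ and $B=\{S_i\alpha\ge-2C_0\}\subset\Omega^i$. By~\eqref{eq:weighted} and Markov's inequality, $\int_B\bar\mu^i\dd\lambda^i\ge\frac12$. The Cauchy--Schwarz inequality then gives $\lambda^i(B)\ge b_i\coloneqq(2\norm{\bar\mu^i}_2)^{-2}$. We have $w_+-\varepsilon w_-=(1-\varepsilon)w_++\varepsilon w$, and $P_iw\ge-K$ on $\{\alpha_i\ge0\}$. On this set~\eqref{eq:OSe} therefore yields $\mu_i\ge\frac12b_i(\alpha_i-2C_0-M)_+-\varepsilon K$. Consequently
\begin{equation}\label{eq:uppere}
(\alpha_i)_+\le C(1+\mu_i+\varepsilon K),\qquad i=1,\dots,N .
\end{equation}

\emph{Step 3: the bound for $K$.}
We show that for each $i$ and small $\varepsilon$,
\begin{equation}\label{eq:absorb}
\norm{\alpha_i}_1\le C+\frac K{2N}.
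\end{equation}
Suppose first that $\mu_i>0$. Choose $\sigma>0$ with $\lambda_i(\{\mu_i<\sigma\})\le1/(2N^2)$. We use~\eqref{eq:ptwK} on $\{\mu_i<\sigma\}$ and~\eqref{eq:weighted} on the complement, and get
\[
\norm{\alpha_i}_1\le\norm{\mu_i+\rho_i}_1+\frac K{2N}+\frac{C_0}\sigma .
\]
Suppose next that $\mu_i$ vanishes on a set of positive measure. On that set $\rho_i=\esssup S_i\mu$. As $\rho_i$ is finite almost everywhere, all $\mu_j$ with $j\ne i$ are bounded. Then~\eqref{eq:lowere} and~\eqref{eq:uppere} give $-\alpha_i\le\esssup S_i\alpha+M\le C(1+\varepsilon K)$. Together with~\eqref{eq:uppere} for the index $i$, this shows $\norm{\alpha_i}_1\le C(1+\varepsilon K)$, which implies~\eqref{eq:absorb} for small $\varepsilon$.

Summing~\eqref{eq:absorb} over $i$ gives $K\le C+K/2$. So $K$ is bounded, and~\eqref{eq:ptwK} completes the proof.
\end{proof}

\begin{theorem}\label{thm:bounded}
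Let $c$ be bounded. Then~\eqref{D} has a solution if and only if $\rho_i\in L^2(\Omega_i)$ for all $i$. In that case every solution $\alpha$ satisfies
\[
\alpha_i-\gamma(\mu_i-\rho_i)\in L^\infty(\{\mu_i>0\}),\qquad i=1,\dots,N .
\]
In particular, solvability depends neither on the bounded cost nor on $\gamma$, and it holds whenever all marginals are bounded.
\end{theorem}

\begin{proof}
Necessity and the description of the solutions follow from Lemma~\ref{lem:twosided}. If all $\rho_i$ are in $L^2$, then $\alpha^\varepsilon$ stays bounded in $\calH$ as $\varepsilon\to0$ by Proposition~\ref{prop:apriori}. Let $\alpha$ be a weak limit along a sequence $\varepsilon_k\to0$. For every $\beta\in\calH$,
\[
\Phi(\alpha)\le\liminf_k\Phi(\alpha^{\varepsilon_k})\le\liminf_k\Phi_{\varepsilon_k}(\alpha^{\varepsilon_k})\le\lim_k\Phi_{\varepsilon_k}(\beta)=\Phi(\beta).
\]
So $\alpha$ solves~\eqref{D}. The last claim holds because $\rho_i\le\sum_{j\ne i}\norm{\mu_j}_\infty$.
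\end{proof}

\section{Examples}
\label{sec:examples}

Here $N=2$ and $\Omega_1=\Omega_2=[0,1]$ with Lebesgue measure. We write $(x,y)$ for $(x_1,x_2)$.

\subsection{A density that vanishes at the boundary}
\label{sec:ex1}

Let $\mu_1(x)=(a+1)x^a$ with $a>0$, and let $\mu_2=1$. Then $D_1(s)$ is a constant multiple of $s^{1/a}$ for $s\le1$. By Theorem~\ref{thm:main}, problem~\eqref{D} is solvable for all $c\in L^2$ that are bounded below if and only if $a\le\frac12$. It is solvable for all $c\in L^p$ if and only if $p>3+2a$.

For $a>\frac12$ a generic $c\in L^2_+$ is not solvable, by Proposition~\ref{prop:necA}. Yet for such a cost $0\le\tau_i\le\gamma\mu_i+P_ic\in L^2$, and both $\rho_i$ are bounded. So the lower bound on the marginals cannot be omitted in Theorem~\ref{thm:cost}, and boundedness of the cost cannot be omitted in Theorem~\ref{thm:bounded}.

\subsection{Nonexistence for the quadratic cost}
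\label{sec:ex2}

Keep $\mu_1$, and let $\mu_2(y)=(1-b)y^{-b}$ with $0<b<\frac12$. Let $c$ be any bounded cost, for instance $c(x,y)=(x-y)^2$. For $t\ge1$ the integral $\int(\mu_2-t)_+\dd y$ is a constant multiple of $t^{-(1-b)/b}$. Hence $\rho_1(x)$ is a constant multiple of $x^{-ab/(1-b)}$ for small $x$ and is bounded elsewhere, while $\rho_2$ is bounded. By Theorem~\ref{thm:bounded}, problem~\eqref{D} is solvable if and only if
\[
(2a+1)\,b<1 .
\]
For example, there is no solution for $a=1$ and $b=\frac13$. Whenever a solution exists, $\alpha_1$ is unbounded below.

\subsection{Dependence on the regularization parameter}

Let $\mu_1=\mu_2=1$ and $c(x,y)=-x^{-1/2}\,\one_{\{y<\sqrt x\}}$. This cost lies in $L^r$ exactly for $r<3$. Solving~\eqref{eq:tau} gives
\[
\tau_1(x)=\begin{cases}-(1-\gamma)\,x^{-1/2},&0<\gamma<1,\\ \gamma-1,&\gamma\ge1.\end{cases}
\]
Moreover $0\le-c(\cdot,y)\le f$ with the integrable function $f(x)=x^{-1/2}$, so $-\Lambda(f,\gamma)\le\tau_2\le\gamma$. By Theorem~\ref{thm:cost}, problem~\eqref{D} is solvable if and only if $\gamma\ge1$.

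\section{Conclusion}

We found the exact conditions on the marginals under which the dual of quadratically regularized optimal transport is solvable in $L^2$ for all costs of a given integrability. For the costs considered in~\cite{LMM}, the positive lower bound on the densities can be replaced by a weak $L^2$ bound on their reciprocals, and by nothing weaker. The positive lower bound is in turn exactly the condition that admits all costs in $L^2$ with negative part in $L^3$.

For a single problem we obtained explicit criteria when the cost is bounded or the densities are bounded away from zero. We have no such criterion when an unbounded cost meets a density that approaches zero and the conditions of Theorem~\ref{thm:main} fail. Section~\ref{sec:ex1} shows that the functions $\tau_i$ and $\rho_i$ can all be square integrable in that case although no solution exists.

\begin{thebibliography}{9}

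\bibitem{BEZ}
Erhan Bayraktar, Stephan Eckstein, and Xin Zhang.
\newblock Stability and sample complexity of divergence regularized optimal transport.
\newblock {\em Bernoulli}, 31, 2025. arXiv:2212.00367.

\bibitem{BSR}
Mathieu Blondel, Vivien Seguy, and Antoine Rolet.
\newblock Smooth and sparse optimal transport.
\newblock In {\em Proceedings of AISTATS}, volume 84 of {\em Proceedings of Machine Learning Research}, pages 880--889, 2018.

\bibitem{DMG}
Simone Di~Marino and Augusto Gerolin.
\newblock Optimal transport losses and Sinkhorn algorithm with general convex regularization.
\newblock arXiv:2007.00976, 2020.

\bibitem{GSN}
Alberto Gonz\'alez-Sanz and Marcel Nutz.
\newblock Geometry and convergence of quadratically regularized optimal transport I.
\newblock arXiv:2609.20400, 2026.

\bibitem{HM}
Sebastian Hillbrecht and Christian Meyer.
\newblock Bilevel optimization of the Kantorovich problem and its quadratic regularization. Part I: Existence results.
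\newblock arXiv:2206.13220, 2022.

\bibitem{Komlos}
J\'anos Koml\'os.
\newblock A generalization of a problem of Steinhaus.
\newblock {\em Acta Math. Acad. Sci. Hungar.}, 18:217--229, 1967.

\bibitem{LM}
Dirk Lorenz and Hinrich Mahler.
\newblock Orlicz space regularization of continuous optimal transport problems.
\newblock {\em Appl. Math. Optim.}, 85, 2022. arXiv:2004.11574.

\bibitem{LMM}
Dirk~A. Lorenz, Paul Manns, and Christian Meyer.
\newblock Quadratically regularized optimal transport.
\newblock {\em Appl. Math. Optim.}, 83:1919--1949, 2021. arXiv:1903.01112.

\bibitem{Nutz}
Marcel Nutz.
\newblock Quadratically regularized optimal transport: existence and multiplicity of potentials.
\newblock {\em SIAM J. Math. Anal.}, 57, 2025. arXiv:2404.06847.

\end{thebibliography}

\end{document}
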